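# When Is a Fresh Key the Best Use of Secure Feedback? A Sharp Threshold at Physical Degradedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete memoryless wiretap channel with causal state information at both legitimate terminals and secure feedback of rate $R_f$. Cohen and Cohen found its secrecy capacity under physical degradedness, where it is optimal to spend the feedback on a fresh key. We show how far their formula extends.

An upper bound proves that the formula remains the capacity on a larger class, which contains open sets of non-degraded channels. A lower bound proves that it fails, at all small positive feedback rates, as soon as any amount of independence between the outputs is mixed into a degraded channel. This holds on all finite alphabets, provided that the transition probabilities are positive and the secrecy constraint is active without feedback.

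For binary symmetric channels with state, a weaker eavesdropper and nonnegatively correlated noises, the two results meet. At each positive feedback rate below saturation, the formula holds if and only if, in every state, the noises are at least as correlated as in the degraded cascade.

## I. Introduction

A return link can support secrecy in two ways. The receiver can send random bits to be used as a key, or it can report on what it has received. When the link has limited rate, these uses compete.

In the wiretap channel [1], [2], Alice sends $X$, Bob receives $Y$ and Eve receives $Z$. Without feedback, only the two marginal channels matter. With feedback, the joint law of the outputs matters as well. Ardestanizadeh *et al.* [3] proved that a fresh key is the best use of a secure link when the channel is physically degraded. Cohen and Cohen [4] added a state $S$, known causally to Alice and Bob. For physically degraded channels they obtained the capacity

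$$F(R_f)=\max_{p(x|s)}\min\{I(X;Y|S),\ I(X;Y|S)-I(X;Z|S)+H(S|Z)+R_f\}. \tag{1}$$

This rate is achievable on every channel and depends only on the marginals. The converse, however, uses the degraded joint law. One may therefore ask whether degradedness is only a convenience of the proof, and in particular whether (1) survives a small dependence between the two stages of the cascade.

### Main Contribution

The answer depends on the direction of the dependence, however small it is.

- We give a single-letter condition under which feedback beats (1). In the scheme, Bob flags a rare event in which he cannot choose between two codewords. Eve still identifies the true one, and the flag is nearly independent of her output.
- We give a single-letter condition, weaker than degradedness, under which (1) is the capacity.
- Consider any degraded channel with positive transition probabilities whose secrecy constraint is active without feedback. Through it we construct a curve of channels with the same marginals. At small positive feedback rates, (1) holds on one side of the degraded point and fails on the other.
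- For the binary example of [4], with a weaker eavesdropper and any nonnegative noise correlation, we determine exactly when (1) holds.

Where (1) fails, we prove a strict inequality but do not determine the capacity.

Section II defines the model and Section III reviews earlier work. Section IV states the results. Sections V and VI prove the lower and upper bounds, Section VII applies them, and Section VIII concludes.

## II. Problem Formulation

Alphabets are finite, logarithms are binary, and $h$ is the binary entropy. The states are i.i.d. with $p(s)>0$, and the channel $p(y,z|x,s)$ is memoryless.

Before time $i$, Bob sends $K_i\in\mathcal K_i$, a function of $(Y^{i-1},S^{i-1})$ and his private randomness, subject to $\sum_{i\le n}\log|\mathcal K_i|\le nR_f$. Alice's input $X_i$ is a function of the uniform message $M$, of $(S^i,K^i)$ and of her private randomness. Bob decodes from everything he knows, and Eve sees only $Z^n$. The feedback map in [4] does not list the states as arguments. Appending $S$ to $Y$ removes this difference and changes none of our expressions.

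A rate $R$ is achievable if, for every $\varepsilon>0$, some code has rate at least $R-\varepsilon$, error probability at most $\varepsilon$, and $I(M;Z^n)\le n\varepsilon$. The supremum of achievable rates is $C_s(R_f)$.

A channel is *degraded* if $p(y,z|x,s)=p(y|x,s)p(z|y,s)$. It is *marginally degraded* if it has the marginals of a degraded channel, and *positive* if all its transition probabilities are positive. For an input law $p=p(x|s)$, put

$$c(p)=I(X;Y|S),\qquad \lambda(p)=I(X;Z|S)-H(S|Z)=I(X,S;Z)-H(S).$$

Then $F(R_f)=\max_p\min\{c,\ c-\lambda+R_f\}$. Fix a maximizer $p^*$ of $c-\lambda$, and let $\lambda^*=\lambda(p^*)$. We call the secrecy constraint *active* if $\lambda^*>0$. In that case

$$F(R_f)=c(p^*)-\lambda^*+R_f\qquad(0\le R_f\le\lambda^*). \tag{2}$$

## III. Related Work

### A. State Information and Feedback

Keys were extracted from output feedback by Ahlswede and Cai [5] and from the state by Chia and El Gamal [6]. The lower bound of [4] adds a fresh key to the scheme of [6], and it equals $F(R_f)$ on marginally degraded channels. The upper bound of [4] can be written as

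$$C_s(R_f)\le\max_p\min\{c,\ c-\lambda+I(X;Z|Y,S)+R_f\}. \tag{3}$$

Reports on the output are known to help on some non-degraded channels; see [7], and [8] for independent erasures. Our concern is the point at which they begin to help.

### B. Secret Key Agreement

Public discussion gives no gain on degraded channels, but it can help when the outputs are conditionally independent [9], [10]. Discarding blocks selected by the receiver goes back to Maurer [9]. Vollbrecht and Verstraete [11] and Watanabe *et al.* [12] placed such a step between rounds of hashing, and our scheme has this structure. The new ingredient is a selection rule that works arbitrarily close to degradedness. Its analysis uses a soft-covering estimate of the kind in [13].

Gohari and Anantharam [14] bounded the key capacity by $I(X;Y|J)+I(X,Y;J|Z)$, for any auxiliary receiver $J$. Gohari and Kramer [15] extended this method to networks that include secure feedback links. Our converse is an instance of their method, adapted to causal state. What we add is a condition that makes it tight. Abin and Gohari [16] discuss the few cases in which the key capacity is known exactly.

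## IV. Main Results

### A. Lower Bound

Fix a state $s$, and write $W_x=p(y|x,s)$ and $V_x=p(z|x,s)$. For inputs $a,b$ with $W_b\ll W_a$, define the *decoy law*

$$\tilde V(z)=\sum_y W_b(y)\,p(z|a,y,s).$$

This is what Eve sees when Alice sends $a$ but Bob's output is distributed as if she had sent $b$.

**Theorem 1.** *Let $p(x|s)$ be an input law. Suppose that, in some state $s$, two inputs $a,b$ of positive probability satisfy $W_b\ll W_a$ and*

$$D(\tilde V\|V_a)<\min\{D(V_b\|V_a),\ D(W_b\|W_a)\}. \tag{4}$$

*Then $C_s(R_f)>c(p)-\lambda(p)+R_f$ for every $0<R_f<\lambda(p)$.*

On a marginally degraded channel, data processing shows that the minimum in (4) is $D(V_b\|V_a)$. On a degraded channel $\tilde V=V_b$, so (4) fails with equality.

### B. Upper Bound

Call a channel *bridged* if there is a kernel $p(j|x,z,s)$, with finite output alphabet, such that in every state and for every input law

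$$X\leftrightarrow Y\leftrightarrow J\qquad\text{and}\qquad X\leftrightarrow J\leftrightarrow Z. \tag{5}$$

Here $J$ is generated from $(X,Z,S)$ alone, so $Y\leftrightarrow(X,Z)\leftrightarrow J$ also holds given $S$. Degraded channels are bridged by $J=Z$.

**Theorem 2.** *A bridged channel has $C_s(R_f)=F(R_f)$ for all $R_f\ge0$.*

### C. Degradedness as a Boundary

**Theorem 3.** *Consider a positive degraded channel with $\lambda^*>0$, and let $0<R_f<\lambda^*$.*

*(a) For every $t\in(0,1]$, the channel*

$$p(y|x,s)\,[(1-t)\,p(z|y,s)+t\,p(z|x,s)]$$

*has the same marginals and satisfies $C_s(R_f)>F(R_f)$.*

*(b) There is a smooth curve of channels $p_t$, $|t|<t_0$, independent of $R_f$ and all with the same marginals, such that $p_0$ is the given channel and no other $p_t$ is degraded. On this curve, $C_s(R_f)=F(R_f)$ if and only if $t\ge0$.*

*(c) Suppose also that there is no state, $\mathcal X=\{0,1\}$, the matrix $p(z|y)$ is square and invertible, and the ratios $V_1(z)/V_0(z)$ are distinct. Then every neighborhood of the channel contains a nonempty open set of non-degraded bridged channels.*

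### D. Example

In the example of [4], $Y=X\oplus N_1$ and $Z=Y\oplus N_2$, with independent stages. We let the stages depend on each other. In state $s$, let the noises be independent of $X$, with

$$\Pr(N_1=1)=p_s,\qquad \Pr(N_2=1|N_1=0)=u_s,\qquad \Pr(N_2=1|N_1=1)=v_s.$$

Eve's crossover probability is $q_s=(1-p_s)u_s+p_s(1-v_s)$. Assume that

$$0<p_s<q_s<\tfrac12,\qquad u_s+v_s\le1. \tag{6}$$

The last inequality says that Bob's noise $N_1$ and Eve's noise $N_1\oplus N_2$ are nonnegatively correlated. For fixed marginals, this correlation grows as $v_s$ decreases. The degraded cascade is the case $u_s=v_s$.

The uniform input maximizes both $c$ and $c-\lambda$, so

$$F(R_f)=1-\mathbb E\,h(p_S)-[\lambda^*-R_f]^+,\qquad \lambda^*=1-\mathbb E\,h(q_S)-H(S).$$

For $R_f\ge\lambda^*$ this rate saturates at the capacity of Bob's channel, so it is optimal.

**Theorem 4.** *Assume (6) in every state, and let $0<R_f<\lambda^*$. Then $C_s(R_f)=F(R_f)$ if and only if $v_s\le u_s$ in every state.*

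For instance, take no state, $p=0.1$ and $q=0.18$, as in [4]. The couplings allowed by (6) have $0\le v\le0.82$, and the right endpoint gives independent noises. For $0<R_f<1-h(0.18)$, the capacity equals $h(0.18)-h(0.1)+R_f$ exactly when $v\le0.1$. In comparison, the reverse key rate $I(X;Y)-I(Y;Z)$ exceeds Wyner's rate only when $v>0.5$.

The same family shows that (3) can exceed the capacity by an unbounded factor. Take no state, $v=0$, $u\to0$ and $R_f=o(u)$. The capacity is

$$h(q)-h(p)+R_f\sim(1-p)\,u\log\tfrac{1-p}{p}.$$

At the uniform input, (3) adds

$$I(X;Z|Y)=h((1-p)u)-(1-p)h(u)\sim(1-p)\,u\log\tfrac1{1-p}.$$

The ratio of the second quantity to the first diverges as $p\uparrow\frac12$.

## V. Lower Bound

We use the Slepian–Wolf theorem and constant-composition channel codes [17]. We also use the leftover hash lemma [18] in the following form. Let $(A^\nu,O^\nu)$ be i.i.d. pairs, and apply a random two-universal hash to $A^\nu$ with at most $\nu[H(A|O)-\delta]^+$ output bits. On average over the hash, the output and $O^\nu$ are then within total variation $o(1)$ of a uniform string and an independent copy of $O^\nu$.

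### A. From Shared Entropy to a Secret Message

A *session* of length $n$ is a protocol with at most $nR_f$ feedback bits, in which Alice is given a uniform string $U\in\{0,1\}^d$. She ends with a variable $\Omega$ that includes $U$ and takes $2^{O(n)}$ values. Bob ends with an estimate $\hat\Omega$. The next lemma is a form of the block-Markov argument of [5], [6].

**Lemma 1.** *Suppose there are sessions with $n\to\infty$, $\Pr(\hat\Omega\ne\Omega)\to0$, $d\ge nr-o(n)$ and $H(\Omega|Z^n)\ge n\kappa-o(n)$. Then $C_s(R_f)\ge\min\{r,\kappa\}$.*

*Proof.* We may assume $r>0$, so Bob's channel has positive capacity. Fix $\delta>0$. By Fano's inequality, a long enough session has $H(\Omega|\hat\Omega)<n\delta$.

A *frame* consists of $\nu$ independent runs of this session and a Slepian–Wolf message of $\nu n\delta$ bits. That message takes $O(\nu n\delta)$ further channel uses and lets Bob recover $\Omega^\nu$ with vanishing error as $\nu\to\infty$. Let $O^\nu$ be Eve's outputs in the $\nu$ runs.

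Hash $U^\nu$ with a full-rank linear map. This gives a bijection $U^\nu\leftrightarrow(U_1,U_2,U_3)$ in which $U_1$ has $\ell_1=\lfloor\nu[H(U|Z^n)-\delta]^+\rfloor$ bits and is nearly independent of $O^\nu$. Let $U_2$ have

$$\ell_2=\min\{\nu d-\ell_1,\ \lfloor\nu[H(\Omega|U,Z^n)-\delta]^+\rfloor\}$$

bits. Hashing $\Omega^\nu$ gives a key of $\ell_2$ bits that is nearly uniform and nearly independent of $(U^\nu,O^\nu)$.

Send $\mu$ frames, the first carrying random bits. In each later frame, $U_1$ is one part of the message, $U_2$ is another part added to the previous frame's key, and $U_3$ is random.

Replace the keys, in order, by independent uniform strings. For fixed $\mu$, this changes the joint law of the messages, the strings $U^\nu$ and the observations $O^\nu$ by $o(1)$ in total variation. After the replacement, the frames are independent of each other and of the encrypted parts, and each $U^\nu$ is uniform. Hence the error probability vanishes, and the observations $O^\nu$ leak $o(\nu)$ bits. The further channel uses leak at most $O(\mu\nu n\delta)$ bits.

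Finally, $\ell_1+\ell_2\ge\nu\min\{d,\ H(\Omega|Z^n)-2\delta\}-2$. Taking $\delta$ small, then $n$ and $\mu$ large, and then $\nu\to\infty$ proves the lemma. ∎

### B. An Event That Confuses Only Bob

In this subsection the state is always the state $s$ of Theorem 1. Divide $m=kB$ channel uses into $B$ segments of length $k$. Codeword number $L$ has the letter $b$ throughout segment $L$ and the letter $a$ elsewhere. Let $P$ be the law of $(L,\mathbf Y,\mathbf Z)$ for uniform $L$, and write $\mathbf Y_i,\mathbf Z_i$ for the outputs in segment $i$.

**Lemma 2.** *Under (4), there are $k$, $B$ and a weight $w(\mathbf Y)\ge0$, invariant under permutations of the segments and with $\mathbb E_Pw=1$, such that $Q=wP$ satisfies*

$$H_Q(L|\mathbf Y)-H_Q(L|\mathbf Z)-D(Q_{L\mathbf Z}\|P_{L\mathbf Z})\ge\tfrac12. \tag{7}$$

*Proof.* Choose

$$D(\tilde V\|V_a)<r<r'<\min\{D(V_b\|V_a),D(W_b\|W_a)\},$$

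and set $B=\lceil2^{kr}\rceil$. Below, "negligible" means exponentially small in $k$.

Let $\pi_x(\tau)$ be the probability of the type class $\tau\subset\mathcal Y^k$ under $W_x^k$, and put

$$\mathcal T=\{\tau:\ \pi_b(\tau)\ge2^{kr'}\pi_a(\tau)>0\}.$$

By the Chernoff bound, $1-\pi_b(\mathcal T)$ is negligible. Let $\tau_i$ be the type of $\mathbf Y_i$, and take

$$w(\mathbf Y)\ \propto\ \sum_{i<j}\frac{\mathbf 1\{\tau_i=\tau_j\in\mathcal T\}}{\pi_a(\tau_i)}.$$

Under $P$, a term with $L\in\{i,j\}$ has mean $\pi_b(\mathcal T)$. Any other term has mean $\pi_a(\mathcal T)\le2^{-kr'}\pi_b(\mathcal T)$. Splitting the sum accordingly gives

$$Q=(1-\zeta)Q'+\zeta Q'',\qquad \zeta\le B2^{-kr'},\qquad \frac{dQ''}{dP}\le2^{O(k)}. \tag{8}$$

The law $Q'$ is generated as follows.

1. Draw distinct indices $L,L'$ uniformly, and draw $\tau$ from $\pi_b$ conditioned on $\mathcal T$.
2. Draw $\mathbf Y_L$ and $\mathbf Y_{L'}$ independently and uniformly from the class $\tau$. Draw the other segments from $W_a^k$.
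3. Draw $\mathbf Z$ from $p(z|x,y,s)$, using codeword $L$.

*Bob's uncertainty.* Under $Q'$, exchanging $L$ and $L'$ leaves the conditional law of $\mathbf Y$ unchanged. Thus $H_{Q'}(L|\mathbf Y,\{L,L'\})=1$. By concavity of conditional entropy, $H_Q(L|\mathbf Y)\ge1-\zeta$.

*The divergence.* Let $\tilde V_\tau$ be the output law of the kernel $p(z|a,y,s)$, applied letter by letter to a uniform element of the class $\tau$. Put $g_\tau=\tilde V_\tau/V_a^k$ and $g=\tilde V^k/V_a^k$. Since $\tilde V^k=\sum_\tau\pi_b(\tau)\tilde V_\tau$, we have $g_\tau\le g/\pi_b(\tau)$.

Given $(L,\tau_L)$, the segment $\mathbf Z_L$ has the same law under $P$ and $Q'$, and under both it is independent of the other segments. The likelihood ratio of $(L,\tau_L,\mathbf Z)$ is therefore

$$\frac{\mathbf 1\{\tau_L\in\mathcal T\}}{\pi_b(\mathcal T)}\cdot\frac1{B-1}\sum_{j\ne L}g_{\tau_L}(\mathbf Z_j).$$

Under $Q'$, each term with $j\ne L'$ has conditional mean one. Data processing and Jensen's inequality give

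$$D(Q'_{L\mathbf Z}\|P_{L\mathbf Z})\le\log\frac1{\pi_b(\mathcal T)}+\mathbb E_{Q'}\log\Big(1+\frac{g_\tau(\mathbf Z_{L'})}{B-1}\Big). \tag{9}$$

Choose $0<t\le\frac12$ so small that the Rényi divergence $D_{1+2t}(\tilde V\|V_a)$ is below $r$. By the Cauchy–Schwarz inequality,

$$\pi_b(\mathcal T)\,\mathbb E_{Q'}\,g_\tau(\mathbf Z_{L'})^t\le\Big(\sum_\tau\pi_b(\tau)^{1-2t}\Big)^{1/2}\Big(\sum_{\mathbf z}\tilde V^k(\mathbf z)\,g(\mathbf z)^{2t}\Big)^{1/2}\le(k+1)^{|\mathcal Y|/2}\,2^{ktD_{1+2t}(\tilde V\|V_a)}.$$

Since $\ln(1+x)\le x^t/t$, the right side of (9) is negligible. By (8) and convexity, so is $D(Q_{L\mathbf Z}\|P_{L\mathbf Z})$.

*Eve's uncertainty.* Let Eve look for a unique segment with $V_b^k(\mathbf Z_i)>2^{kr'}V_a^k(\mathbf Z_i)$. Under $P$, the true segment fails this test with negligible probability, and some other segment passes it with probability at most $B2^{-kr'}$. By Pinsker's inequality, her error probability is negligible under $Q$ too. Since $\log B=O(k)$, Fano's inequality gives $H_Q(L|\mathbf Z)\to0$.

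The left side of (7) is thus at least $1-o(1)$, and a large $k$ suffices. ∎

### C. The Gain From One Trial

Fix $k$, $B$ and $w$ from Lemma 2. In a *trial*, Alice sends $m$ symbols drawn independently from $p(x|s)$. Let $T=1$ if all $m$ states equal $s$ and $X^m$ is one of the $B$ codewords, and let $T=0$ otherwise. Then $\Pr(T=1)>0$. The codewords have equal composition, so the conditional law given $T=1$ is $P$.

Fix a small $\eta>0$. If $T=1$, Bob raises a flag $\Phi=1$ with probability $\eta\,w(Y^m)$. Otherwise $\Phi=0$. By the symmetry of $w$, the flag has probability $\eta$ for every codeword, so $H(\Phi|X^m,S^m)=H(\Phi|T)$.

Alice keeps $A=(S^m,X^m)$ if $\Phi=0$, and a fixed dummy symbol $A=\star$ if $\Phi=1$. In both cases $A$ determines $(S^m,T,\Phi)$. Conveying $T$ and then $A$ to Bob costs

$$f_1=H(T|Y^m,S^m),\qquad f_2=H(A|Y^m,S^m,T,\Phi)$$

bits per trial. The flag is independent of $X^m$ given $(Y^m,S^m,T)$, so the chain rule gives

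$$\begin{aligned}
H(A)&=mH(X,S)+H(\Phi|T)-H(X^m|A),\\
f_1+f_2&=mH(X|Y,S)-H(X^m|A,Y^m),\\
I(A;Z^m)&=mI(X,S;Z)+I(\Phi;Z^m|X^m,S^m)-H(X^m|A)+H(X^m|A,Z^m).
\end{aligned}$$

Combining these,

$$H(A)-f_1-f_2-H(\Phi|T)-I(A;Z^m)=m(c-\lambda)+\Gamma, \tag{10}$$

where

$$\Gamma=H(X^m|A,Y^m)-H(X^m|A,Z^m)-I(\Phi;Z^m|X^m,S^m).$$

Given $T=1$, the conditional law is $Q$ if $\Phi=1$ and $(P-\eta Q)/(1-\eta)$ if $\Phi=0$. The latter has density $1+O(\eta)$ with respect to $P$, so its divergence from $P$ is $O(\eta^2)$. Hence

$$\frac{\Gamma}{\Pr(T=1)}=\eta\,\big[H_Q(L|\mathbf Y)-H_Q(L|\mathbf Z)-D(Q_{L\mathbf Z}\|P_{L\mathbf Z})\big]-O(\eta^2).$$

By (7), we can fix $\eta$ so that $\Gamma>0$.

### D. Encoding, Decoding and Information Leakage

A *data block* of length $n$ carries $nc-o(n)$ bits with vanishing maximal error. To build it, use a constant-composition code whose letters are maps from states to inputs, with letter law $\prod_s p(x_s|s)$. For every message, the time-averaged law of $(X_i,S_i)$ then tends to $p(s)p(x|s)$. Note that $c>0$, because (4) implies $W_a\ne W_b$.

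Fix a small $\theta>0$, and put $N=\lfloor\theta n\rfloor$ and $n'=2n+Nm$. A session of length $n'$ has four steps.

1. Alice transmits $N$ independent trials.
2. A data block carries a Slepian–Wolf index for $T^N$, of $Nf_1+o(n)$ bits. Its remaining bits come from $U$.
3. Bob recovers $T^N$, draws the flags, and returns them in $NH(\Phi|T)+o(n)$ bits. He fills the rest of his $n'R_f$ feedback bits with a fresh uniform string $K_0$.
4. A second data block carries an index for $A^N$, of $Nf_2+o(n)$ bits, and the rest of $U$.

For small $\theta$ the indices fit in the blocks, and the flags fit in the feedback because $R_f>0$. The length of $U$ is $d=2nc-N(f_1+f_2)-o(n)$.

Let $\bar S$ be the states in the data blocks, and put $\Omega=(A^N,U,K_0,\bar S)$. Bob recovers $\Omega$ with vanishing error. We may compute entropies as if all decoding steps were correct, since this changes them by $o(n)$.

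The four components of $\Omega$ are then independent, and $\Omega$ determines the inputs and states in the data blocks. Eve's outputs in the trials reveal $NI(A;Z^m)$ bits about $\Omega$. By concavity of entropy, her outputs in the data blocks reveal at most $2nI(X,S;Z)+o(n)$ further bits. Therefore

$$\begin{aligned}
H(\Omega|Z^{n'})&\ge NH(A)+d+[n'R_f-NH(\Phi|T)]+2nH(S)\\
&\qquad-NI(A;Z^m)-2nI(X,S;Z)-o(n)\\
&=n'(c-\lambda+R_f)+N\Gamma-o(n),
\end{aligned}$$

by (10). Lemma 1 now gives

$$C_s(R_f)\ge\min\Big\{\frac{2c-\theta(f_1+f_2)}{2+\theta m},\ \ c-\lambda+R_f+\frac{\theta\Gamma}{2+\theta m}\Big\}.$$

Since $R_f<\lambda$, both terms exceed $c-\lambda+R_f$ for small $\theta>0$. This proves Theorem 1. ∎

With no trials, the same argument recovers $C_s(R_f)\ge F(R_f)$ for every channel.

## VI. Upper Bound

Take any code. After the transmission, generate each $J_i$ from $(X_i,Z_i,S_i)$ with the bridging kernel, independently across $i$. We have

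$$H(M|Z^n)\le nR_f+H(M|Z^n,K^n) \tag{11}$$

and

$$H(M|Z^n,K^n)\le\sum_iH(S_i|Z_i)+I(M;J^n|Z^n,S^n,K^n)+H(M|J^n,S^n,K^n). \tag{12}$$

By the way $J^n$ was generated,

$$I(M;J^n|Z^n,S^n,K^n)\le H(J^n|Z^n,S^n)-\sum_iH(J_i|X_i,Z_i,S_i)\le\sum_iI(X_i;J_i|Z_i,S_i). \tag{13}$$

For the last term of (12) we use a recursion of the kind in [3], [4], [9]. Let $\mathsf A$ consist of $M$ and Alice's randomness. Let $\mathsf B_i$ consist of $Y^i$ and Bob's randomness, and let $\mathsf E_i=(J^i,S^i,K^i)$. Both sources of randomness may be taken to be finite.

**Lemma 3.** *For each $i$,*

$$I(\mathsf A;\mathsf B_i|\mathsf E_i)\le I(\mathsf A;\mathsf B_{i-1}|\mathsf E_{i-1})+I(X_i;Y_i|J_i,S_i).$$

*Proof.* Put $\mathsf E'=(\mathsf E_{i-1},S_i,K_i)$. The state $S_i$ is independent of the past, and $K_i$ is a function of $(\mathsf B_{i-1},\mathsf E_{i-1})$. Hence

$$I(\mathsf A;\mathsf B_{i-1}|\mathsf E')\le I(\mathsf A;\mathsf B_{i-1}|\mathsf E_{i-1}).$$

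Next, expand

$$I(\mathsf A;\mathsf B_i|\mathsf E_i)=I(\mathsf A;Y_i|\mathsf E',J_i)+I(\mathsf A;\mathsf B_{i-1}|\mathsf E',J_i,Y_i).$$

The input $X_i$ is a function of $(\mathsf A,\mathsf E')$, and $(Y_i,J_i)$ depends on the past only through $(X_i,S_i)$. So the first term is at most $H(Y_i|J_i,S_i)-H(Y_i|X_i,J_i,S_i)$. The second equals

$$H(\mathsf B_{i-1}|\mathsf E',J_i,Y_i)-H(\mathsf B_{i-1}|\mathsf A,\mathsf E')\le I(\mathsf A;\mathsf B_{i-1}|\mathsf E').$$

Adding the two bounds proves the lemma. ∎

Since $I(\mathsf A;\mathsf B_0)=0$, Lemma 3 and Fano's inequality give

$$H(M|J^n,S^n,K^n)\le\sum_iI(X_i;Y_i|J_i,S_i)+n\varepsilon', \tag{14}$$

where $\varepsilon'$ vanishes with the error probability.

The single-letter terms in (12)–(14) are concave in $p(x|s)$. Let $\bar p$ be the time-averaged input law. By (5), under $\bar p$,

$$I(X;Y|J,S)+I(X;J|Z,S)=I(X;Y|S)-I(X;Z|S).$$

It follows that

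$$H(M|Z^n,K^n)\le n\,[c(\bar p)-\lambda(\bar p)+\varepsilon']. \tag{15}$$

The usual feedback converse gives $H(M)\le\sum_iI(X_i;Y_i|S_i)+n\varepsilon'\le n[c(\bar p)+\varepsilon']$. Together with (11), (15) and the secrecy constraint, this yields $C_s(R_f)\le F(R_f)$. Theorem 2 follows. ∎

## VII. Special Cases

### A. Perturbations of a Degraded Channel

We prove Theorem 3. Since $\lambda^*>0$, we have $I(X;Z|S)>0$ under $p^*$. So in some state $s$, two inputs $a,b$ in the support of $p^*$ have $V_a\ne V_b$. By (2) and Theorem 1, a positive channel with these marginals has $C_s(R_f)>F(R_f)$ whenever $D(\tilde V\|V_a)<D(V_b\|V_a)$.

*Part (a).* Here $\tilde V=(1-t)V_b+tV_a$. By convexity, $D(\tilde V\|V_a)\le(1-t)D(V_b\|V_a)<D(V_b\|V_a)$.

*Part (b).* We change the channel only in state $s$. Treat distributions as row vectors, and let $G$ be the matrix $p(z|y,s)$. For a small matrix $\Theta$ on $\mathcal Z\times\mathcal Z$ with zero row sums, define

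$$E=I+\Theta,\qquad \mu_x=V_xE^{-1},\qquad \Pi_x(z,j)=\frac{\mu_x(j)E(j,z)}{V_x(z)},\qquad G_x=GE^{-1}\Pi_x^{-1}.$$

The rows of $\Pi_x$ sum to one, and $\Pi_x$ is close to $I$. Thus $G_x$ is a positive stochastic matrix, and $W_x(y)G_x(y,z)$ is a channel. Since $V_x\Pi_x=\mu_x$, we have $W_xG_x=V_x$, so the marginals are unchanged.

Suppose the off-diagonal entries of $\Theta$ are nonnegative. Then $E$ and $\Pi_x$ are stochastic, and $\Pi_x$ is a bridging kernel. Indeed, $G_x\Pi_x=GE^{-1}$ does not depend on $x$, which gives $X\leftrightarrow Y\leftrightarrow J$. The identity $V_x(z)\Pi_x(z,j)=\mu_x(j)E(j,z)$ gives $X\leftrightarrow J\leftrightarrow Z$.

Let $p_t$ be the channel obtained when every off-diagonal entry of $\Theta$ equals $t$. For small $t\ge0$, Theorem 2 applies.

To first order, $\Pi_x=I+\Theta^{(x)}$, where $\Theta^{(x)}$ has zero row sums and

$$\Theta^{(x)}(z,j)=\frac{V_x(j)}{V_x(z)}\,\Theta(j,z)\qquad(z\ne j). \tag{16}$$

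Therefore $\tilde V=W_bG_a=V_b-V_b(\Theta+\Theta^{(a)})+O(t^2)$. With $\Lambda=V_b/V_a$, this gives

$$\frac{d}{dt}D(\tilde V\|V_a)\Big|_{t=0}=\sum_{j\ne z}V_a(j)\,[\Lambda(z)-\Lambda(j)]\,[\log\Lambda(z)-\log\Lambda(j)].$$

The sum is positive because $\Lambda$ is not constant. Hence (4) holds for small $t<0$. Also $\tilde V\ne V_b$ for small $t\ne0$, so these channels are not degraded.

*Part (c).* The triples $(W,G_0,G_1-G_0)$ are coordinates for positive channels. Consider the map from $(W,G,\Theta)$ to this triple, whose domain and range have equal dimension. At $\Theta=0$ its differential is block triangular. The diagonal blocks are two identities and $\Theta\mapsto G(\Theta^{(0)}-\Theta^{(1)})$.

The last block is injective, by (16), the invertibility of $G$ and the distinctness of the likelihood ratios. So the map is a local diffeomorphism. The parameters for which $\Theta$ has small positive off-diagonal entries map onto an open set of bridged channels. None is degraded, since locally $G_0=G_1$ only at $\Theta=0$. ∎

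### B. Binary Symmetric Channels

We prove Theorem 4, dropping the state subscript.

Suppose $v>u$ in some state, and take $a=0$, $b=1$. Then $V_a(1)=q$, $V_b(1)=1-q$, and

$$\tilde V(1)=(1-p)(1-v)+pu=1-q-(v-u)=q+(1-2p)(1-u-v).$$

By (6), $q\le\tilde V(1)<1-q$. Thus (4) holds, and Theorem 1 gives $C_s(R_f)>F(R_f)$.

Now suppose $v\le u$ in every state. Use the alphabet $\{\pm1\}$ and a uniform input. Put $\alpha=u-v\ge0$, $\beta=1-u-v$ and $\sigma=1-2q>0$. Then $\mathbb E[Z|X,Y]=\beta Y-\alpha X$ and $\mathbb E[XZ]=\sigma$. Generate $J\in\{\pm1\}$ from $(X,Z)$ by

$$\mathbb E[J|X,Z]=\gamma(Z+\alpha X),\qquad \gamma=\sqrt{\frac{\sigma}{(\sigma+\alpha)(1+\alpha\sigma)}}.$$

This is a valid kernel, that is, $\gamma(1+\alpha)\le1$, because

$$(\sigma+\alpha)(1+\alpha\sigma)-\sigma(1+\alpha)^2=\alpha(1-\sigma)^2\ge0.$$

We have $\mathbb E[J|X,Y]=\gamma\beta Y$, so $X\leftrightarrow Y\leftrightarrow J$. Moreover,

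$$\mathbb E[XJ]\,\mathbb E[JZ]=\gamma^2(\sigma+\alpha)(1+\alpha\sigma)=\sigma=\mathbb E[(XJ)(JZ)].$$

The signs $XJ$ and $JZ$ are therefore independent. The joint law is invariant under a global sign change, so $J$ is independent of this pair, and $X\leftrightarrow J\leftrightarrow Z$ follows. Both chains are properties of the kernels given $X$, so they hold for every input law. Theorem 2 applies. ∎

### C. Public Feedback

Let $C_{\rm pub}(R_f)$ be the secrecy capacity when Eve also sees $K^n$. On a bridged channel, (15) and the bound $c(\bar p)$ give $C_{\rm pub}(R_f)=F(0)$ at every feedback rate.

Conversely, revealing the feedback lowers a code's equivocation by at most $nR_f$. The proof of Lemma 1 remains valid with $(Z^n,K^n)$ as Eve's observation. Taking $\Omega=U=M$ gives $C_{\rm pub}(R_f)\ge C_s(R_f)-R_f$. So if $\lambda^*>0$ and Theorem 1 applies to $p^*$, then $C_{\rm pub}(R_f)>F(0)$ for all $R_f>0$.

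In the binary example, under (6) and $\lambda^*>0$, public feedback of any positive rate therefore increases the secrecy capacity if and only if $v_s>u_s$ in some state.

## VIII. Conclusions

Physical degradedness is not merely a device in the converse of [4]. For positive channels with an active secrecy constraint, arbitrarily small changes of the coupling in one direction make a fresh key suboptimal. Along a suitable opposite direction the formula remains exact. For binary symmetric channels satisfying (6), this locates the exact threshold.

Two questions remain. The conditions of Theorems 1 and 2 are not shown to be complementary in general, and in particular we do not classify asymmetric binary channels or negatively correlated noises. Also, our scheme relies on a rare event and yields a very small gain near the threshold, where the true order of the gain is open.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

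[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[3] E. Ardestanizadeh, M. Franceschetti, T. Javidi and Y.-H. Kim, "Wiretap channel with secure rate-limited feedback," *IEEE Trans. Inf. Theory*, 2009.

[4] A. Cohen and A. Cohen, "Wiretap channel with causal state information and secure rate-limited feedback," arXiv:1308.6736; *IEEE Trans. Commun.*, 2016.

[5] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*, Springer, 2006.

[6] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," *IEEE Trans. Inf. Theory*, 2012.

[7] G. Bassi, P. Piantanida and S. Shamai, "The wiretap channel with generalized feedback: Secure communication and key generation," arXiv:1507.07091.

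[8] L. Czap, V. M. Prabhakaran, C. Fragouli and S. Diggavi, "Secret communication over broadcast erasure channels with state-feedback," arXiv:1408.1800.

[9] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[10] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

[11] K. G. H. Vollbrecht and F. Verstraete, "Interpolation of recurrence and hashing entanglement distillation protocols," *Phys. Rev. A*, 2005.

[12] S. Watanabe, R. Matsumoto, T. Uyematsu and Y. Kawano, "Key rate of quantum key distribution with hashed two-way classical communication," *Phys. Rev. A*, 2007.

[13] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, 2006.

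[14] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals," Parts I and II, *IEEE Trans. Inf. Theory*, 2010.

[15] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[16] H. Abin and A. Gohari, "On the source model key agreement problem," arXiv:2502.00294.

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[18] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, 1995.
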